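\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Kaminsky Type Functional Equations and Persistent Negative Dependence of Residual Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how negatively dependent two residual lifetimes can remain as a couple grows old. We consider continuous lifetimes $X,Y$ with support $(0,+\infty)$ that jointly exceed every threshold $t$ with positive probability, and we denote by $\tau_t$ their Kendall's tau given that both exceed $t$. For solutions of the Kaminsky type functional equations of Mulinacci and Ricci (2025), $\tau_t$ can be close to $-1$ most of the time. Nevertheless, we prove that $\limsup_{t\to\infty}\tau_t\geq0$ for every solution of the strong equation and that $\limsup_{t\to\infty}\tau_t>-1/2$ for every solution of the weak one. The second bound improves to $(1+\pi)^2/2-1$ when simultaneous death has probability $\pi<1$. No smoothness or regular variation is assumed. If the functional equation is replaced by exchangeability, the bound is $\limsup_{t\to\infty}\tau_t\geq-3/4$, and $-3/4$ becomes $-1/2$ when the time dependent Kendall's function converges. All these constants are optimal. If neither a functional equation nor exchangeability is imposed, $\tau_t$ can tend to $-1$.
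\end{abstract}

\section{Introduction}
The weak bivariate lack-of-memory property of Marshall and Olkin (1967) requires the survival function $\bar F$ of two lifetimes $(X,Y)$ to satisfy
\begin{equation}\label{lmp}
\bar F(x+t,y+t)=\bar F(x,y)\,\bar F(t,t),\quad x,y,t\geq0.
\end{equation}
The vector of residual lifetimes $\mathbf X_t=[X-t,Y-t\mid X>t,Y>t]$ then has the same distribution for all $t$. Kaminsky (1983) in one dimension, and Marshall and Olkin (2015) in two, let the residual survival function be a time dependent power of the initial one. Mulinacci and Ricci (2025) replace the power by an arbitrary increasing bijection of $[0,1]$. This gives the {\it strong equation}
\begin{equation}\label{strong}
\frac{\bar F(x+s,y+t)}{\bar F(s,t)}=d_{s,t}\left(\bar F(x,y)\right),\quad x,y,s,t\geq0,
\end{equation}
and the {\it weak equation}
\begin{equation}\label{weak}
\frac{\bar F(x+t,y+t)}{\bar F(t,t)}=d_t\left(\bar F(x,y)\right),\quad x,y,t\geq0.
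\end{equation}
They identify the solutions with the pseudo lack-of-memory distributions of Ricci (2024), and they follow the dependence structure of $\mathbf X_t$ through its Kendall's function. Their examples include couples whose dependence is negative and changes with time, with a visible effect on the price of a joint life annuity.

Let $\tau_t$ be the Kendall's tau of $\mathbf X_t$. At a fixed time, a distortion can bring $\tau_t$ as close to $-1$ as we wish. In this paper we ask whether it can keep it there: {\it how much negative dependence can be maintained at all ages?}
\medskip

In the existing literature, dependence conditional on joint survival has been studied from several points of view. Manatunga and Oakes (1996) consider a truncated Kendall's tau for frailty models, and Asimit et al.\ (2016) use a conditional Kendall's tau to measure tail dependence. Foschi (2013) treats the evolution of dependence and aging through semigroups, and Hofert (2020) computes the truncated copulas of Archimedean and related families. The results closest to ours are the limit theorems of Juri and W\"uthrich (2002, 2003). In particular, the truncations of an Archimedean copula with a regularly varying generator converge to a Clayton copula (see also Charpentier and Segers, 2007). Such theorems need regularity of the tail. For a general solution of (\ref{strong}) or (\ref{weak}), $\tau_t$ need not converge, and we are not aware of any earlier nontrivial bound on its long run behavior.
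\medskip

We assume that $X$ and $Y$ are continuous with support $(0,+\infty)$ and that $\bar F(t,t)>0$ for all $t$. For each class below, we find the largest constant $c$ such that $\limsup_{t\to\infty}\tau_t\geq c$ for all its members.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Class & $c$ & Reference\\
\hline
solutions of the strong equation (\ref{strong}) & $0$ & Proposition \ref{prop_strong}\\
solutions of the weak equation (\ref{weak}) & $-1/2$ & Proposition \ref{prop_weak}\\
exchangeable pairs with convergent Kendall's function & $-1/2$ & Proposition \ref{prop_exch}\\
exchangeable pairs & $-3/4$ & Proposition \ref{prop_exch}\\
all pairs & $-1$ & Example \ref{ex_general}\\
\hline
\end{tabular}
\end{center}
For every $\varepsilon>0$, each class contains a pair with $\tau_t\leq c+\varepsilon$ for all $t\geq0$.

The second line is our main result, and it does not require exchangeability. We prove it in the sharper form
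$$\limsup_{t\to\infty}\tau_t>\frac{(1+\pi)^2}2-1\qquad\text{whenever }\pi=\mathbb P(X=Y)<1.$$
This constant is already approached by solutions of (\ref{lmp}). Therefore distortions can make dependence more negative than the standard lack-of-memory property allows, but never permanently. The difficulty is that the inequality fails both at fixed times and for time averages (Example \ref{ex_stairs}), so the proof has to locate the times at which $\tau_t$ recovers.

Section \ref{prelim} collects the notation. Section \ref{equations} deals with the two functional equations, Section \ref{beyond} with pairs that need not satisfy them, and Section \ref{concl} contains some final comments.

\section{Preliminaries and notation}\label{prelim}
Throughout the paper, $X$ and $Y$ are positive and finite random variables whose survival functions $\bar F_1,\bar F_2$ are continuous and strictly decreasing on $[0,\infty)$. We set
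$$W=\min(X,Y),\qquad\bar H(t)=\mathbb P(W>t)=\bar F(t,t),\qquad\pi=\mathbb P(X=Y),$$
and we always assume that $\bar H(t)>0$ for every $t$. This is needed for $\mathbf X_t$, and for equations (\ref{strong}) and (\ref{weak}), to be defined at all times.

Let $(X',Y')$ be an independent copy of $(X,Y)$, with minimum $W'$. The two couples are {\it concordant} if $(X-X')(Y-Y')>0$ and {\it discordant} if this product is negative. We have (see Nelsen, 2006, Chapter 5)
\begin{equation}\label{tau_def}
\tau_t=2\,\mathbb P(\text{concordance}\mid W>t,W'>t)-1=\frac{4\,\mathbb E\left[\bar F(X,Y);W>t\right]}{\bar H(t)^2}-1.
\end{equation}
The Kendall's function of $\mathbf X_t$, in its survival version, is
$$K_t(v)=\mathbb P\left(\bar F(X,Y)\leq v\bar H(t)\mid W>t\right),\quad v\in[0,1],$$
so that $\tau_t=4\int v\,dK_t(v)-1$.
\medskip

We recall the form of the solutions found in Mulinacci and Ricci (2025). By their Proposition 3.1, $\bar F$ satisfies (\ref{strong}) if and only if
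\begin{equation}\label{strong_sol}
\bar F(x,y)=\bar H\left(\omega x+(1-\omega)y\right),\quad\text{with $\bar H$ convex and }\omega\in(0,1).
\end{equation}
Every solution of (\ref{strong}) also solves (\ref{weak}).

If $\bar F$ satisfies (\ref{weak}), then $\bar H(t+r)=\bar H(t)\,d_t(\bar H(r))$. Since $\bar H(r)<1$ for $r>0$, the function $\bar H$ is strictly decreasing. Hence $\phi_i=\bar H^{-1}\circ\bar F_i$, $i=1,2$, are increasing homeomorphisms of $[0,\infty)$, and
\begin{equation}\label{weak_sol}
\bar F(y+z,y)=\bar H\left(y+\phi_1(z)\right),\qquad\bar F(y,y+z)=\bar H\left(y+\phi_2(z)\right),\quad y,z\geq0.
\end{equation}
This is their representation $\bar F=h(\bar G)$, with $h(v)=\bar H(-\log v)$ and $\bar G_i=e^{-\phi_i}$. We do not assume that $\bar G$ is itself a bivariate survival function.

The monotonicity of $\bar F$ gives $\phi_i(y+z)\leq y+\phi_i(z)$, so $\phi_i$ is $1$-Lipschitz. At its points of differentiability we set
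\begin{equation}\label{def_a}
a_i\left(\phi_i(z)\right)=1-\phi_i'(z)\in[0,1].
\end{equation}
A Lipschitz function maps null sets to null sets, and it maps the set where its derivative vanishes to a null set. So $a_i$ is defined almost everywhere, and $a_i<1$ almost everywhere. Finally, we write
$$a=a_1+a_2,\qquad A(r)=\int_0^ra(u)\,du.$$

\section{Kendall's tau under the generalized Marshall-Olkin functional equations}\label{equations}

\subsection{Regularity of the solutions and a formula for Kendall's tau}
We first show that the solutions of (\ref{weak}) automatically have the regularity that we need, and that $a$ cannot grow faster than the density of $W$ decays. For exponential $\bar H$, properties of this kind are known (see Ghurye and Marshall, 1984, and Theorem 1 in Lin et al., 2016). For differentiable generators, formula (\ref{tau_q}) below is the integrated form of the expression for $K_t$ in Ricci (2024) and Mulinacci and Ricci (2025).

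\begin{proposition}\label{prop_reg}
Let $\bar F$ satisfy (\ref{weak}), with $\pi<1$.
\begin{enumerate}
\item The function $a$ has a right-continuous version on $[0,\infty)$, and $a(0)=1-\pi$.
\item $W$ has a positive right-continuous density $f$ on $(0,\infty)$. There is a non-decreasing function $\kappa:(0,\infty)\to\mathbb R$, integrable near $0$, such that $\alpha(r)=\exp\int_0^r\kappa(u)\,du$ satisfies
\begin{equation}\label{alpha}
\alpha f\text{ is non-increasing},\qquad a\leq(1-\pi)\,\alpha.
\end{equation}
\item For $t>0$,
\begin{equation}\label{tau_q}
\tau_t=1-\frac{4q(t)}{\bar H(t)^2},\qquad\text{where }q(t)=\int_t^\infty f(u)^2A(u-t)\,du.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
{\it 1.} Let $U$ be independent of $(X,Y)$, with a $C^\infty$ density vanishing outside $[0,\varepsilon]$, and let $(X_\varepsilon,Y_\varepsilon)=(X-U,Y-U)$. On the positive quadrant, the survival function of this vector is given by (\ref{weak_sol}) with $\bar H$ replaced by $\bar H_\varepsilon(t)=\mathbb E[\bar H(t+U)]$. The function $f_\varepsilon=-\bar H_\varepsilon'$ is smooth and positive on $[0,\infty)$.

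Let $\phi_1$ be differentiable at $z>0$ and let $r=\phi_1(z)$. For $y\geq0$ and $0<\delta<z$,
\begin{equation}\label{strip}
\mathbb P\left(X_\varepsilon>y+z,\ y<Y_\varepsilon\leq y+\delta\right)=\int_{y+r}^{y+r+\delta'}f_\varepsilon(u)\,du,
\end{equation}
where $\delta'=\delta+\phi_1(z-\delta)-\phi_1(z)=a_1(r)\delta+o(\delta)$. The left-hand side is non-increasing in $z$. Dividing by $\delta$ and letting $\delta\to0$, we find that $a_1(r)f_\varepsilon(y+r)$ is non-increasing in $r$ on the set where $a_1$ is defined. In particular, $a_1$ has right limits everywhere, and they differ from $a_1$ in at most countably many points.

Now add (\ref{strip}) over $y=0,\delta,2\delta,\dots$ The sum of the left-hand sides lies between $\mathbb P(X-Y\geq z,Y_\varepsilon>0)$ and $\mathbb P(X-Y>z-\delta,Y_\varepsilon>0)$. As $\delta\to0$ we obtain
$$\mathbb P(X-Y\geq z,\ Y_\varepsilon>0)=a_1(r)\bar H_\varepsilon(r).$$
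Letting $z\to0$ and then $\varepsilon\to0$ gives $a_1(0+)=\mathbb P(X>Y)$. The same arguments apply to $a_2$. After replacing $a_1,a_2$ by their right limits, we have $a(0)=1-\pi$ and
\begin{equation}\label{monotone}
r\mapsto a(r)f_\varepsilon(y+r)\ \text{ is non-increasing on }[0,\infty),\text{ for every }y\geq0.
\end{equation}

{\it 2.} By (\ref{monotone}) and right-continuity, $a$ is positive on an interval $[0,r_*)$, with $0<r_*\leq\infty$, and zero elsewhere. On this interval $\log a$ is the sum of a non-increasing function and a smooth one. So it has an almost everywhere derivative $k$, locally integrable on $[0,r_*)$, and
\begin{equation}\label{log_a}
a(r)\leq a(0)\exp\int_0^rk(u)\,du,\quad r<r_*.
\end{equation}
If $k(r)$ exists, differentiating (\ref{monotone}) at $r$ gives $k(r)+(\log f_\varepsilon)'(t)\leq0$ for all $t\geq r$. This means that, on $[r,\infty)$, $\bar H_\varepsilon(t)$ is a convex function of the variable $\int_r^te^{-k(r)u}du$. Letting $\varepsilon\to0$, the same holds for the strictly decreasing function $\bar H$. Hence $\bar H$ is locally Lipschitz on $(r,\infty)$, its right derivative $-f$ is negative and right-continuous there, and $e^{k(r)t}f(t)$ is non-increasing for $t>r$. Since $r$ can be taken arbitrarily small, $f$ is a density of $W$ on $(0,\infty)$.

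For $r>0$, let $\kappa(r)$ be the largest $c$ for which $e^{ct}f(t)$ is non-increasing on $(r,\infty)$. The function $\kappa$ is finite and non-decreasing, and $\kappa\geq k$ almost everywhere on $(0,r_*)$. Thus $\kappa$ is integrable near $0$, and (\ref{log_a}) yields $a\leq(1-\pi)\alpha$. Moreover $\log f(t')-\log f(t)\leq-\kappa(t)(t'-t)$ for $0<t<t'$. Summing this inequality over finer and finer partitions shows that $\alpha f$ is non-increasing.

{\it 3.} The marginal distributions are absolutely continuous, because $\bar F_i=\bar H\circ\phi_i$. Conditioning on $X$ and $Y'$, we get
$$\frac{1-\tau_t}4\,\bar H(t)^2=\mathbb P(t<X<X',\ t<Y'<Y)=\int_t^\infty\!\!\int_t^\infty\partial_x\bar F\ \partial_y\bar F\,dx\,dy.$$
At almost every point $(y+z,y)$ with $z>0$, the integrand equals $f(y+\phi_1(z))^2\phi_1'(z)(1-\phi_1'(z))$. We substitute $r=\phi_1(z)$ and argue symmetrically on $\{x<y\}$. The double integral becomes $\int_t^\infty\int_0^\infty f(y+r)^2a(r)\,dr\,dy=q(t)$.
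\end{proof}

From now on $\lambda=f/\bar H$ denotes the hazard rate of $W$.

\subsection{The strong case}
The following Lemma settles the strong case, and it will also provide compactness in the weak one.

\begin{lemma}\label{lemma_convex}
Let $W$ have a positive density $f$, and let $\alpha$ be any positive continuous function such that $\alpha f$ is non-increasing on a half-line $(t_0,\infty)$. Set
$$q_\alpha(t)=\int_t^\infty f(u)^2\int_t^u\frac{\alpha(u)}{\alpha(y)}\,dy\,du.$$
If $\liminf_{t\to\infty}q_\alpha(t)/\bar H(t)^2>1/4$, then
$$\limsup_{t\to\infty}\ \lambda(t)\int_t^\infty\frac{\alpha(t)}{\alpha(y)}\,dy<\infty.$$
\end{lemma}

\begin{proof}
We use $w=\bar H(t)$ as the variable. For small $w>0$, the function $\psi$ defined by $\psi(\bar H(t))=\alpha(t)f(t)$ is positive and non-decreasing. Let $I(w)=\int_0^w\psi(v)\,dv$ and $m=I/\psi$. A change of variables gives
$$q_\alpha(t)=\int_0^wm(v)\,dv,\qquad\lambda(t)\int_t^\infty\frac{\alpha(t)}{\alpha(y)}\,dy=\frac{\psi(w)}w\int_0^w\frac{dv}{\psi(v)}.$$
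The function $w-m(w)=\int_0^w\left(1-\psi(v)/\psi(w)\right)dv$ is non-negative and non-decreasing.

By assumption, there are $\eta\in(0,1/4)$ and $w_0>0$ such that $\int_0^wm\geq(1/4+\eta)w^2$ for $w\leq w_0$. The function
$$\Gamma(w)=\left(\tfrac12+\eta\right)w^2-\int_0^wm(v)\,dv$$
is convex, with positive subgradient $\Gamma'(w)=(1+2\eta)w-m(w)$, and $\eta w^2\leq\Gamma(w)\leq w^2/4$ on $[0,w_0]$. Hence, for $0<w\leq w_0/2$,
$$\Gamma(w)+(v-w)\Gamma'(w)\leq v^2/4,\quad v\in[0,w_0].$$
The choice $v=2w$ gives $\Gamma'(w)\leq w$. We may therefore choose $v=2\Gamma'(w)$, which gives
$$\Gamma(w)\leq\Gamma'(w)\left(w-\Gamma'(w)\right)=\Gamma'(w)\left(m(w)-2\eta w\right)\leq(1-2\eta)\,\Gamma'(w)\,m(w).$$
It follows that $m(w)>2\eta w$, and that $(\log I)'=1/m\leq(1-2\eta)(\log\Gamma)'$ almost everywhere on $(0,w_0/2)$. So, for $0<v\leq w\leq w_0/2$,
$$\frac{I(v)}{I(w)}\geq\left(\frac{\Gamma(v)}{\Gamma(w)}\right)^{1-2\eta}\geq4\eta\left(\frac vw\right)^{2-4\eta}.$$
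Since $1/\psi(v)\leq v/I(v)$, we conclude that
\[\frac{\psi(w)}w\int_0^w\frac{dv}{\psi(v)}\leq\frac{\psi(w)}w\cdot\frac{w^2}{16\eta^2I(w)}=\frac w{16\eta^2m(w)}\leq\frac1{32\eta^3}.\qedhere\]
\end{proof}

For $\alpha\equiv1$ the conclusion of the Lemma cannot hold. Therefore, if $f$ is positive and eventually non-increasing, then
\begin{equation}\label{quarter}
\liminf_{t\to\infty}\frac{q_1(t)}{\bar H(t)^2}\leq\frac14,\qquad\text{where }q_1(t)=\int_t^\infty(u-t)f(u)^2\,du.
\end{equation}

\begin{proposition}\label{prop_strong}
If $\bar F$ satisfies (\ref{strong}), then $\limsup_{t\to\infty}\tau_t\geq0$.
\end{proposition}

\begin{proof}
By (\ref{strong_sol}), $\phi_1(z)=\omega z$ and $\phi_2(z)=(1-\omega)z$. In particular $\bar F_1\neq\bar H$, so $\pi<1$ and Proposition \ref{prop_reg} applies. Here $a\equiv1$, so $q=q_1$, and $f$ is non-increasing because $\bar H$ is convex. The claim follows from (\ref{tau_q}) and (\ref{quarter}).
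\end{proof}

\begin{remark}
The same bound holds whenever the survival copula of $(X,Y)$ is strict Archimedean. Indeed, increasing transformations of $X$ and $Y$ then produce a survival function that depends only on $x+y$. Its residual distribution beyond $(s_1,s_2)$ depends only on $s_1+s_2$, so $\tau_t$ undergoes just a change of time.
\end{remark}

Independent exponential lifetimes attain the bound. The next Example shows that no bound above $-1$ holds at a fixed time or for time averages, for either equation.

\begin{example}\label{ex_stairs}
In (\ref{strong_sol}), take $f(t)=(1-\beta)\beta^{\lfloor t\rfloor}$ with $\beta\in(0,1)$. If $x=\lfloor t\rfloor+1-t$, then
$$\frac{\bar H(t)}{f(t)}=x+\frac\beta{1-\beta},\qquad\frac{q(t)}{f(t)^2}=\frac{x^2}2+\sum_{k\geq1}\beta^{2k}\left(x+k-\tfrac12\right),$$
and (\ref{tau_q}) gives
$$\tau_t=-\left(\frac{x-\beta/(1+\beta)}{x+\beta/(1-\beta)}\right)^2.$$
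This function is periodic, and its average tends to $-1$ as $\beta\to0$. Yet it touches $0$ exactly once in each period.
\end{example}

\subsection{The weak case}
If $\bar H(t)=e^{-t}$, then $a(r)\leq\min(2,(1-\pi)e^r)$, and the required bound follows by integration in (\ref{tau_q}). For a general $\bar H$ we have to choose the time. We will take an age at which the hazard rate of $W$ is close to its upper limit, and then go back to the age at which twice as many couples were intact. The next Lemma gives the sharp estimate at that age.

\begin{lemma}\label{lemma_peak}
Let $M\geq2$, $p\geq1$ and $B(r)=\int_0^r\min(M,e^u)\,du$. Let $g$ be a positive function on $\mathbb R$ such that $e^rg(r)$ is non-increasing, and let $S(r)=\int_r^\infty g(u)\,du$. Assume that
$$S(0)=1,\qquad g(0)=p,\qquad g\leq pS\ \text{ on }[0,\infty).$$
If $\sigma>0$ is defined by $S(-\sigma)=2$, then
$$\int_0^\infty g(r-\sigma)^2B(r)\,dr\leq2-\frac1M.$$
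\end{lemma}

\begin{proof}
Set $h(v)=S(-\log v)$ and $\psi(v)=g(-\log v)/v$. Then $\psi$ is non-decreasing, $h(v)=\int_0^v\psi$, $h(1)=1$ and $\psi(1)=p$. By convexity of $h$ and by assumption, the ratio $\rho=g(r)/S(r)=v\psi(v)/h(v)$, where $v=e^{-r}$, lies in $[1,p]$ for $r\geq0$. Since $h(e^\sigma)=2$, convexity also gives
$$e^\sigma\leq\xi:=1+\frac1p\leq2,\qquad(e^\sigma-v)\psi(v)\leq2-h(v)\quad\text{for }v\leq e^\sigma.$$
Using $B(r)\leq e^r-1$, we get
$$\int_0^\sigma g(r-\sigma)^2B(r)\,dr\leq\int_1^{e^\sigma}(e^\sigma-v)\psi(v)^2\,dv\leq\int_1^{e^\sigma}(2-h)\psi\,dv=\frac12.$$
Let $\tilde B(r)=B(r+\log\xi)$. As $B$ is increasing, it remains to prove that
\begin{equation}\label{goal_J}
J:=\int_0^\infty g(r)^2\tilde B(r)\,dr\leq\frac32-\frac1M.
\end{equation}

\noindent{\it Case $1/p+1/M\leq1$.} Let $I(v)=\int_0^v\psi^2$. The function $\Phi=2ph\psi-v\psi^2-(2p-1)I$ tends to $0$ as $v\to0$, and on $(0,1)$ its Stieltjes differential is
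$$d\Phi=\left(2ph(v)-v\psi(v-)-v\psi(v+)\right)d\psi\geq0.$$
So $\Phi\geq0$, that is $(2p-1)I\leq(2p-\rho)h\psi$, almost everywhere on $(0,1)$. We use again $B(r)\leq e^r-1$, together with $\int_0^1(1-v)\psi^2dv=\int_0^1I\,dv$ and $I(1)=\int_0^1(I+v\psi^2)\,dv$, to obtain
$$J\leq\int_0^1(\xi-v)\psi^2\,dv=\int_0^1\left(\xi I+\frac{v\psi^2}p\right)dv\leq\int_0^1\left(\xi\,\frac{2p-\rho}{2p-1}+\frac\rho p\right)h\psi\,dv.$$
The last bracket is affine in $\rho\in[1,p]$, and $\int_0^1h\psi\,dv=1/2$. Hence
$$J\leq\frac12\max\left(1+\frac2p,\ \frac{3p}{2p-1}\right).$$
For $p\geq2$ the right-hand side is at most $1$, and for $1\leq p\leq2$ it equals $1/2+1/p$. In both situations (\ref{goal_J}) follows.
\medskip

\noindent{\it Case $1/p+1/M>1$.} Let $V(r)=\int_0^\infty e^{-2u}\tilde B(r+u)\,du$. Then
$$V'=2V-\tilde B,\qquad V\geq\frac{\tilde B}2+\frac{\tilde B'}4,\qquad V(0)=\xi-\frac12-\frac{\xi^2}{4M}.$$
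The inequality holds because $\tilde B$ is convex, and the value of $V(0)$ is a direct computation that uses $\xi\leq M$. Put $\ell=\rho-1\in[0,p-1]$. Integrating $(S^2V)'=-S^2(\tilde B+2\ell V)$ over $[0,\infty)$, and comparing with $J=\int_0^\infty S^2(1+\ell)^2\tilde B\,dr$, we find
\begin{equation}\label{excess}
J-V(0)=\int_0^\infty S^2\ell\left(\ell\tilde B+2(\tilde B-V)\right)dr\leq\int_0^\infty\chi\,\ell\left(\ell b-\frac{b'}2\right)dr,
\end{equation}
where $b(r)=e^{-2r}\tilde B(r)$ and $\chi(r)=e^{2r}S(r)^2$. Notice that $\chi(0)=1$ and $\chi'=-2\ell\chi$.

Since $M\geq2$, the function $b$ increases up to $r_1=\log(2/\xi)$, where it equals $\xi^2/4$, and then decreases to $0$. So $\gamma(r)=b(\max(r,r_1))$ satisfies $b\leq\gamma$, $-b'\leq-\gamma'$ and $-\gamma'\geq0$. By (\ref{excess}),
$$J-V(0)\leq(p-1)\int_0^\infty\chi\left(\ell\gamma-\frac{\gamma'}2\right)dr=-\frac{p-1}2\int_0^\infty(\chi\gamma)'\,dr=\frac{(p-1)\xi^2}8.$$
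Let $\Delta=1/p+1/M-1>0$. Using $M\geq2$ once more,
$$p\Delta=\frac1M-(p-1)\left(1-\frac1M\right)\leq\frac1M-\frac{p-1}2.$$
Therefore
$$J-\left(\frac32-\frac1M\right)\leq\Delta-\frac{\xi^2}4\left(\frac1M-\frac{p-1}2\right)\leq\Delta\left(1-\frac{(p+1)^2}{4p}\right)\leq0,$$
which is (\ref{goal_J}).
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop_weak}
If $\bar F$ satisfies (\ref{weak}) and $\pi=\mathbb P(X=Y)<1$, then
$$\limsup_{t\to\infty}\tau_t>\frac{(1+\pi)^2}2-1.$$
In particular, $\limsup_{t\to\infty}\tau_t>-1/2$ for every solution of (\ref{weak}).
\end{proposition}

\begin{proof}
If $\pi=1$ then $\tau_t=1$, so only the first statement needs a proof. Let $\theta=1-\pi\in(0,1]$ and suppose that the statement is false. By (\ref{tau_q}),
\begin{equation}\label{contra}
\liminf_{t\to\infty}\frac{q(t)}{\bar H(t)^2}\geq\frac\theta2-\frac{\theta^2}8\geq\frac{3\theta}8.
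\end{equation}
Let $\kappa$ and $\alpha$ be as in Proposition \ref{prop_reg}, and let $\kappa_\infty=\lim_{t\to\infty}\kappa(t)$. From (\ref{alpha}) we have
\begin{equation}\label{decay}
f(u+r)\leq e^{-\kappa(t)r}f(u),\quad u\geq t>0,\ r\geq0.
\end{equation}

\noindent{\it Step 1: $\kappa_\infty>0$.} Since $\kappa$ is non-decreasing, $\alpha(u-y)\leq\alpha(u)/\alpha(y)$ for $0\leq y\leq u$. Hence
$$A(u-t)=\int_t^ua(u-y)\,dy\leq\theta\int_t^u\frac{\alpha(u)}{\alpha(y)}\,dy,$$
and so $q\leq\theta q_\alpha$. By (\ref{contra}), $\liminf q_\alpha/\bar H^2\geq3/8$, and Lemma \ref{lemma_convex} gives
\begin{equation}\label{bounded}
\limsup_{t\to\infty}\ \lambda(t)\int_t^\infty\frac{\alpha(t)}{\alpha(y)}\,dy<\infty.
\end{equation}
In particular $1/\alpha$ is integrable at infinity, which requires $\kappa_\infty>0$.
\medskip

\noindent{\it Step 2: $\kappa_\infty<\infty$.} By Step 1 and (\ref{decay}), $f$ is eventually non-increasing, so $rf(t+r)\leq\bar H(t)$ for large $t$ and all $r\geq0$. Since $a$ is right-continuous at $0$, there is $r_0>0$ such that $A(r)\leq5\theta r/4$ on $[0,r_0]$. Beyond $r_0$ we use $A(r)\leq2r$. For large $t$ this gives
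$$q(t)\leq\frac{5\theta}4q_1(t)+2\bar H(t)\bar H(t+r_0)\leq\frac{5\theta}4q_1(t)+2e^{-\kappa(t)r_0}\bar H(t)^2.$$
If $\kappa_\infty=\infty$, then (\ref{quarter}) yields $\liminf q/\bar H^2\leq5\theta/16$, contradicting (\ref{contra}).
\medskip

\noindent{\it Step 3: passage to a limit.} Multiplying both lifetimes by $\kappa_\infty$ preserves (\ref{weak}), $\pi$ and $\limsup\tau_t$. So we may assume that $\kappa_\infty=1$. The integral in (\ref{bounded}) is then at least $1$, and $\lambda$ is eventually bounded. Moreover, (\ref{decay}) gives $\lambda(t)\geq\kappa(t)$ for large $t$. Thus
$$1\leq\liminf_{t\to\infty}\lambda(t)\leq\limsup_{t\to\infty}\lambda(t)=:p<\infty.$$
Choose $t_n\to\infty$ with $\lambda(t_n)\to p$, and set
$$g_n(r)=\frac{f(t_n+r)}{\bar H(t_n)}=\lambda(t_n+r)\exp\left(-\int_{t_n}^{t_n+r}\lambda(u)\,du\right),\quad r>-t_n.$$
For every $R>0$ there is a constant $C$ such that $g_n(r)\leq Ce^{-r/2}$ on $[-R,\infty)$ for all large $n$. The functions $g_n(r)\,\alpha(t_n+r)/\alpha(t_n)$ are non-increasing, and $\alpha(t_n+r)/\alpha(t_n)\to e^r$. By Helly's selection theorem, along a subsequence, $g_n$ converges at every point of $\mathbb R$ to a function $g$ such that $e^rg(r)$ is non-increasing and $g(0)=p$. By dominated convergence,
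$$\frac{\bar H(t_n+r)}{\bar H(t_n)}\to S(r)=\int_r^\infty g(u)\,du.$$
Hence $S(0)=1$ and $S\leq g\leq pS$. In particular $S(r)\geq e^{-pr}$ for $r\geq0$, so $g$ is positive. All the assumptions of Lemma \ref{lemma_peak} on $g$ are satisfied.
\medskip

\noindent{\it Step 4: conclusion.} Take $M=2/\theta\geq2$, and let $B$ and $\sigma$ be as in Lemma \ref{lemma_peak}. We know that $a(r)\leq\theta\alpha(r)\leq\theta e^r$ and that $a<2$ almost everywhere. So $A\leq\theta B$, with strict inequality on $(\log M,\infty)$. Dominated convergence and Lemma \ref{lemma_peak} give
$$\lim_{n\to\infty}\frac{q(t_n-\sigma)}{\bar H(t_n-\sigma)^2}=\frac14\int_0^\infty g(r-\sigma)^2A(r)\,dr<\frac\theta4\left(2-\frac\theta2\right)=\frac\theta2-\frac{\theta^2}8.$$
This contradicts (\ref{contra}).
\end{proof}

The constant cannot be improved for any value of $\pi<1$.

\begin{example}\label{ex_freund}
We add simultaneous deaths to the symmetric model of Freund (1961). Let $W$ and $R$ be independent exponential variables with rates $1$ and $\mu>0$, and let $\theta=1-\pi\in(0,1]$. Independently of them, let $(X,Y)$ be $(W,W)$, $(W+R,W)$ or $(W,W+R)$, with probabilities $\pi$, $\theta/2$ and $\theta/2$. This pair is exchangeable and satisfies (\ref{lmp}), so $K_t$ and $\tau_t$ do not depend on $t$.

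Label two independent couples so that $W<W'$. They can be discordant only if the first one has a survivor still alive at time $W'$, an event of probability $\theta/(1+\mu)$. Given this event, they are concordant exactly when the second couple has a survivor in the same coordinate who outlives the first survivor. This has probability $\theta/4$. Hence
$$\tau_t=1-\frac{2\theta(1-\theta/4)}{1+\mu},\quad t\geq0.$$
As $\mu$ varies, this takes every value in the interval $\left((1+\pi)^2/2-1,\,1\right)$.
\end{example}

\begin{remark}
Suppose that a solution of (\ref{weak}) has $\tau_t\leq c<1$ for all large $t$. By Proposition \ref{prop_weak} and Example \ref{ex_freund}, some solution of (\ref{lmp}) with the same probability of simultaneous death has $\tau_t=c$ for all $t$.
\end{remark}

\section{Persistent negative dependence without functional equations}\label{beyond}
We now examine how much of the previous obstruction is due to the functional equations. The general assumptions at the beginning of Section \ref{prelim} remain in force, but (\ref{weak}) is no longer required.

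\subsection{The exchangeable case}

\begin{proposition}\label{prop_exch}
Let $(X,Y)$ be exchangeable.
\begin{enumerate}
\item There are arbitrarily large $t$ with $\tau_t>-3/4$.
\item If $K_t$ converges weakly as $t\to\infty$, then $\tau_t$ converges and $\lim_{t\to\infty}\tau_t\geq-1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $w\in(0,1)$ and $t_0\geq0$. Choose $x>t_0$ such that $\bar F(x,t_0)<w\bar H(t_0)$, and write $u(y)=\bar F(x,y)$. Since $u(x)=\bar H(x)>w\bar H(x)$, by continuity there is $t\in(t_0,x)$ with
\begin{equation}\label{crossing}
u(t)=w\bar H(t),\qquad u\geq w\bar H\ \text{ on }[t,x].
\end{equation}
Let $T=\max(X,Y)$. By exchangeability,
\begin{equation}\label{symmetry}
\mathbb P(W>y,\,T>x)=2u(y)-\bar H(x)\ \text{ for }y\leq x,\qquad\bar F(X,Y)\geq u(W)\ \text{ on }\{T\leq x\}.
\end{equation}

{\it 1.} Take $w=1/4$. By (\ref{symmetry}), the measure $\mathbb P(W\in dy,\,T\leq x)$ equals $d(2u-\bar H)(y)$ on $[0,x]$. So
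\begin{align*}
\mathbb E\left[\bar F(X,Y);W>t\right]&\geq\int_t^xu\,d(2u-\bar H)=u(x)^2-u(t)^2+\int_t^xu\,d(-\bar H)\\
&\geq\bar H(x)^2-\frac{\bar H(t)^2}{16}+\frac{\bar H(t)^2-\bar H(x)^2}8>\frac{\bar H(t)^2}{16}.
\end{align*}
By (\ref{tau_def}), $\tau_t>-3/4$.

{\it 2.} Let $Z=\bar F(X,Y)/\bar H(W)\in[0,1]$. By (\ref{crossing}) and (\ref{symmetry}), $Z\geq w$ on $\{W>t,\,T\leq x\}$, while $\mathbb P(W>t,\,T>x)\leq2w\bar H(t)$. So, for every $w\in(0,1)$, there are arbitrarily large $t$ such that
\begin{equation}\label{small_Z}
\mathbb P(Z<w\mid W>t)\leq2w.
\end{equation}
For $j\geq1$, the moments $m_j(t)=\int v^j\,dK_t(v)$ converge to limits $m_j$, and $\mathbb E[\bar F(X,Y)^j;W>y]=m_j(y)\bar H(y)^{j+1}$. On $\{W>t\}$ we write $\bar H(W)^{-j}=\bar H(t)^{-j}+\int_t^Wd(\bar H^{-j})$. Fubini's theorem gives
$$\mathbb E\left[Z^j\mid W>t\right]=m_j(t)+\frac j{\bar H(t)}\int_t^\infty m_j(y)\,d(-\bar H)(y)\longrightarrow(j+1)m_j.$$
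Therefore the conditional distribution of $Z$ given $W>t$ converges weakly to that of a variable $Z_\infty$ with mean $2m_1$. By (\ref{small_Z}) and the portmanteau theorem, $\mathbb P(Z_\infty<w)\leq2w$ for all $w\in(0,1)$. It follows that $2m_1\geq\int_0^{1/2}(1-2w)\,dw=1/4$, and $\tau_t\to4m_1-1\geq-1/2$.
\end{proof}

Example \ref{ex_freund} with $\pi=0$ shows that the constant $-1/2$ is optimal. To approach $-3/4$, we borrow the mechanism of the nontransitive dice of Steinhaus and Trybu\l a (1959) and Usiskin (1964). A long chain of independent random variables can drift upwards even though each is smaller than the preceding one with probability about $3/4$ or more.

\begin{example}\label{ex_dice}
Let $L>0$, let $W$ be exponential with rate $1$, and let $U$ be uniform on $(0,1)$ and independent of $W$. Set
$$N=\lfloor W/L+U\rfloor,\qquad T=L\left(N+2+e^{-W}\right),$$
so that $T>W+L$. An independent fair coin decides whether $(X,Y)=(T,W)$ or $(X,Y)=(W,T)$. The pair is exchangeable and satisfies the general assumptions of Section \ref{prelim}.

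Take two independent couples, conditioned to be intact at time $t$ and labelled so that $W<W'$. Then $W'-W$ is exponential with rate $1$. If the coins differ, concordance requires $W'>T$, which has probability at most $e^{-L}$. If the coins agree, it requires $T'>T$, and hence $N'>N$.

Let $N''=\lfloor W/L+U'\rfloor\leq N'$. Given $W$, the variables $N$ and $N''$ are independent, identically distributed and take at most two values. So $\mathbb P(N''>N)\leq1/4$. Also $\mathbb P(N'\neq N'')\leq\mathbb E[N'-N'']=1/L$, because $\mathbb E\lfloor x+U'\rfloor=x$ for every $x$. By (\ref{tau_def}),
$$\tau_t\leq-\frac34+\frac1L+e^{-L}\quad\text{for all }t\geq0.$$
For large $L$, part 2 of Proposition \ref{prop_exch} shows that $K_t$ cannot converge.
\end{example}

\begin{remark}
The assumption $\bar H>0$ is essential. If $\log X$ is standard normal and $Y=1/X$, the pair is exchangeable and $\tau_t=-1$ whenever it is defined, that is for $t<1$.
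\end{remark}

\subsection{The general case}
If both the functional equations and exchangeability are dropped, no obstruction is left.

\begin{example}\label{ex_general}
Let $L>0$, let $W$ be exponential with rate $1$, and set
$$N=\left\lfloor\sqrt{W/L}\right\rfloor,\qquad T=L(N+2)^2+e^{-W}.$$
Let $(X,Y)=(T,W)$ if $N$ is even and $(X,Y)=(W,T)$ if $N$ is odd. Finally, with conditional probability $e^{-L-W}$, swap the two coordinates. This last step gives both marginal distributions full support, so the general assumptions of Section \ref{prelim} hold.

Take two independent couples intact at time $t$, with $W<W'$. The probability that at least one of them is swapped is at most $2e^{-L-t}$. Suppose that neither is. If $N'=N$, the survivors are in the same coordinate and $T'<T$, so the couples are discordant. If $N'=N+1$, the survivors are in different coordinates and $W'<T$, so the couples are again discordant. Concordance thus requires $N'\geq N+2$, and hence $W'-W\geq L(2N+3)\geq L+2\sqrt{Lt}$. It follows that
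$$\tau_t\leq-1+2e^{-L-2\sqrt{Lt}}+4e^{-L-t},\quad t\geq0.$$
So $\tau_t\to-1$, and $\sup_t\tau_t\leq-1+6e^{-L}$.
\end{example}

\section{Conclusions}\label{concl}
We have determined how much negative dependence, measured by Kendall's tau, can persist between two continuous lifetimes with full support whose joint life has no limiting age. The threshold is $0$ under the generalized strong Marshall-Olkin equation and $-1/2$ under the weak one. These are also the thresholds of the standard lack-of-memory properties. A time dependent distortion can push $\tau_t$ far below them for most of the time, but it cannot lower the upper limit. For exchangeable lifetimes the threshold is $-3/4$, and a level below $-1/2$ can be maintained only if the Kendall's function fails to converge. Consequently, a joint life model with such marginal distributions that keeps $\tau_t\leq-3/4$ at all advanced ages must either have a finite limiting age for the couple, or be non-exchangeable and violate (\ref{weak}).

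Our bound in the weak case is optimal for each value of $\mathbb P(X=Y)<1$. We have not determined the optimal bound when $\mathbb P(X<Y)$ and $\mathbb P(X>Y)$ are prescribed separately and differ, nor the corresponding constants for other measures of concordance.

\end{document}
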